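# Does Precision Pay? Comparative Statics of Logistic Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In logistic dynamic programming, a decision maker errs with precision ν and anticipates her own future errors. We ask whether she gains when ν rises. For finite problems with at most n actions per state, we find exactly the discount factors β at which she never loses. With binary choices the condition is β ≤ 0.83355…. At every larger β, her value can approximate any continuous function of small amplitude on a short interval of precisions. If rewards are unrestricted, and either the number of actions or her patience is too, then the limits of finite-horizon value curves are exactly the continuous functions that are least at ν = 0 and greatest at ν = ∞. We also determine, asymptotically as β → 1 for fixed n, the factor by which precision must rise to rule out a loss. For binary choices and β = 0.99, a factor of nine billion is not enough.

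Keywords: dynamic programming, logistic choice, comparative statics, stakes

JEL Classifications: C61, D91

## 1. Introduction.

Stahl (2015) replaces the maximization in Bellman's equation by a logistic choice with precision ν. His decision maker (DM) makes mistakes and correctly anticipates the ones she will make later. He shows that any behavioral rule can be rationalized in this way, and he proposes the shortfall from the optimal value as a measure of what imprecision costs. Does that shortfall shrink when ν rises?

In a one-shot problem it does. In a dynamic problem it need not. Let β = 0.95. The DM can stay out and get 0, or she can pay 0.25 to enter a routine in which she chooses forever between rewards of 0 and −1.28 (in the units of eq(1) below). At ν = 1 she knows that she would handle the routine badly. She enters with probability 0.004, and her expected loss is 0.022. At ν = 5 she would handle it well, so entering is no longer an obvious mistake. She enters with probability 0.19, and her expected loss is 0.055.

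We determine how far this effect goes in finite problems. With at most n actions per state there are two explicit thresholds, β⁻ₙ ≤ β⁺ₙ.

- Precision never hurts if and only if β ≤ β⁻ₙ (Theorem 1).
- The value can follow any small continuous function on some fixed short interval of precisions if and only if β > β⁺ₙ (Theorem 2). For n = 2 the thresholds coincide, so there is nothing between monotonicity and local arbitrariness.
- With unrestricted rewards, and either large menus or β near 1, only two restrictions on a continuous value curve survive: the DM does no worse than random choice and no better than exact optimization (Theorem 3).
- The increase in precision that rules out a loss grows exponentially in 1/(1−β). We find its exact asymptotic size for each n (Theorem 4).

The closest earlier work is in reinforcement learning, where the same equation defines the Boltzmann softmax operator. Littman (1996) showed that this operator can expand distances, and Asadi and Littman (2017) exhibited multiple fixed points. Song, Parr and Carin (2019) and Pan et al. (2019) bound the shortfall at a given precision. Song et al. also prove that a one-step estimation bias is monotone in ν. We know of no earlier result on when the value of the dynamic solution is monotone, or on which curves it can trace.

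## 2. The Framework.

The state space Ω and the action sets are finite. An *n-action problem* has at most n actions in each state, where n ≥ 2. The reward is r(a, ω), the transition probability is f(z | a, ω), and β ∈ (0, 1). We absorb Stahl's normalization by writing R = (1−β)r, and we call R the reward. Norms are sup norms.

For a vector x of action values, let

B_ν(x) ≡ Σ_a x_a exp(νx_a) / Σ_a exp(νx_a).

Thus B_0 is the mean, and we let B_∞ be the maximum. Define

(T_νU)(ω) ≡ B_ν(x), where x_a = R(a, ω) + β Σ_z f(z | a, ω)U(z).  (1)

A *solution* at precision ν is a fixed point of T_ν. The vectors x then form a fixed point of Stahl's eq(7), and U is the value of the corresponding logistic rule. The solution U_0 is the value of uniformly random choice, and U_∞ = V* is the optimal value. Adding a constant to x adds it to B_ν(x), and B_ν(x) = B_1(νx)/ν. Hence multiplying ν by k has the same effect on behavior as multiplying all rewards by k.

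A problem is *acyclic* if no state can be revisited, apart from an absorbing terminal state with reward 0. Backward induction then gives a unique solution for every ν, so nothing depends on a selection among solutions. The *value curve* of such a problem is ν ↦ U_ν(ω_1), where ω_1 is the initial state. It is continuous on the compact interval [0, ∞].

Suppose a menu has two levels of value, y apart, with c inferior actions per superior one. At ν = 1 the DM falls short of the higher level by

ℓ_c(y) ≡ cy/(c + eʸ).  (2)

Let W denote the inverse of y ↦ yeʸ on [0, ∞). On y ≥ 0, the function ℓ_c rises to its maximum W(c/e) at y = 1 + W(c/e) and then falls. Put wₙ ≡ W((n−1)/e).

**Lemma 1.** In an n-action problem, every solution U at a precision ν ∈ (0, ∞) satisfies

U_0 ≤ U ≤ V* ≤ U + wₙ/[(1−β)ν].

PROOF: B_ν(x) is nondecreasing in ν, because its derivative is a variance. Let y_a = max x − x_a. One y_a is zero, and (y − wₙ)e^(−y) ≤ e^(−1−wₙ) for all y. Hence

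Σ_a (y_a − wₙ)exp(−y_a) ≤ −wₙ + (n−1)e^(−1−wₙ) = 0.

This says that max x − B_1(x) ≤ wₙ. Therefore T_0U ≤ U ≤ T_∞U ≤ U + wₙ/ν. Now iterate the monotone contractions T_0 and T_∞. Q.E.D.

## 3. When Precision Pays.

Given x, let p be the logistic probabilities at ν = 1, and let Z_a ≡ x_a − B_1(x). Then

π_a(x) ≡ ∂B_1/∂x_a = p_a(1 + Z_a).

These weights sum to 1, but some can be negative. Improving a poor action can hurt, because it is then chosen more often. Define

v(x) ≡ Σ_a p_a Z_a²,  m(x) ≡ Σ_a max{−π_a, 0}.

Then Σ_a |π_a| = 1 + 2m, and ∂B_ν(x)/∂ν = v(νx)/ν². Since Z_a = ln p_a − Σ_b p_b ln p_b, both v and m extend to continuous functions of p on the closed simplex.

Let t and s be the unique roots in (2, ∞) of

(t+2)/(t−2) = eᵗ/(n−1),  (s+2)/(s−2) = (n−1)eˢ.  (3)

Put v* ≡ (t²−4)/4 and m* ≡ (t−2)/4. The two thresholds are

β⁻ₙ ≡ 4(s+2)/[(t+2)(t+s)],  β⁺ₙ ≡ 2/t.  (4)

The difference β⁺ₙ − β⁻ₙ has the sign of (t−s)(t−2), so it is zero for n = 2 and positive for n > 2. For n = 2 both thresholds equal 0.83355…. For n = 3 they are about 0.744 and 0.753, and for n = 10 about 0.531 and 0.572.

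The bound on v in the next lemma is due to Reeb and Wolf (2015, Theorem 8). We include a short proof.

**Lemma 2.** Let x have at most n entries.

(i) v ≤ v* and m ≤ m*. Each bound is attained exactly when p is the distribution generated by a permutation of the n-vector (0, −t, …, −t).

(ii) v ≥ (s+2)m. Equality holds, with m > 0, at the n-vector (0, …, 0, −s).

PROOF: (i) Maximize v over the closed simplex, and discard the actions of probability zero. The first-order conditions are p_a(Z_a² + 2Z_a − v) = 0. So Z takes the two values −1 ± y/2, where y = 2√(1+v). Since Z has mean zero, the odds of the lower value are (y−2)/(y+2). These odds are at most (n−1)e^(−y), with equality only when there is one higher action and n−1 lower ones. By eq(3), y ≤ t, so v ≤ v*.

By the Cauchy–Schwarz inequality,

1 + 2m = Σ_a p_a|1 + Z_a| ≤ √(1+v) ≤ t/2.

Hence m ≤ m*, and m = m* requires v = v*. At (0, −t, …, −t) the lower level has probability (t−2)/(2t), and both bounds are attained.

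(ii) Suppose m > 0. Let S be the set of actions with π_a < 0, let q = p(S), and let o = q/(1−q). Let y be the conditional mean of x off S minus its conditional mean on S. Then m = q[(1−q)y − 1] and v ≥ q(1−q)y². So

v/m ≥ y²/(y − 1 − o), with a positive denominator.

Let H_S and H_out be the entropies of p conditional on S and on its complement. Then ln o = −y + H_S − H_out ≥ −y − ln(n−1). It therefore suffices to show that

y²/(s+2) − y + 1 + e^(−y)/(n−1) ≥ 0.

The left side is convex in y. By eq(3), it vanishes together with its derivative at y = s, which proves the inequality. At (0, …, 0, −s) we have v = (s²−4)/4 and m = (s−2)/4. Q.E.D.

We also need an auxiliary fact that covers the boundary case β = β⁺ₙ.

**Lemma 3.** Let β ≤ β⁺ₙ and 0 < ν < ∞. Every n-action problem has a unique solution U_ν, which is the limit of the iterates of T_ν from 0. The functions ν ↦ U_ν(ω), taken over all such problems and states, are equicontinuous on every compact J ⊂ (0, ∞).

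PROOF: By Lemma 2, B_ν has Lipschitz constant L ≡ t/2, and βL ≤ 1. We claim that for 0 < d < d′ there is a γ < 1 such that

|B_1(x) − B_1(x′)| ≤ γL‖x − x′‖ whenever d ≤ ‖x − x′‖ ≤ d′.

Suppose not. Then there is a sequence of such segments [x, x′] whose average slopes tend to L, and they contain points at which m tends to m*. The maximizers of m have full support. So, after subtracting constants, a subsequence converges to a segment of positive length with average slope L. On it m ≡ m*, so p is constant and x − x′ is a constant vector. The slope is then 1 < L, a contradiction.

Now let ν ∈ J, and let Δ = ‖U − U′‖ lie in a given compact subset of (0, ∞). At each state the two vectors of action values differ by at most βΔ. Either they differ by at most βΔ/2, or the claim applies after scaling by ν. Hence

‖T_νU − T_νU′‖ ≤ γ′Δ,

where γ′ < 1 does not depend on the problem. In particular, T_ν strictly shrinks distances. It also maps the cube ‖U‖ ≤ ‖r‖ into itself. A strictly distance-shrinking self-map of a compact set has a unique fixed point, to which its iterates converge (Edelstein, 1962). This proves the first assertion.

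For ν, ν′ ∈ J, Lemma 1 bounds Δ = ‖U_ν − U_ν′‖ uniformly. If Δ ≥ ε, then Δ ≤ γ′Δ + v*|1/ν − 1/ν′|, so |1/ν − 1/ν′| ≥ (1−γ′)ε/v*. Q.E.D.

**Theorem 1.** If β ≤ β⁻ₙ, then in every n-action problem the solution is unique and U_ν(ω) is nondecreasing in ν at every state. If β > β⁻ₙ, there is a deterministic acyclic n-action problem whose value curve has a negative derivative at ν = 1.

PROOF: Put G ≡ (s+2)/β. Since v* + (1+m*)(s+2) = (t+2)(t+s)/4, we have

v* + β(1+m*)G ≤ G if and only if β ≤ β⁻ₙ.  (5)

Let β ≤ β⁻ₙ. Let Uⁱ be the i-th iterate of T_ν from 0, and let hⁱ ≡ ν² dUⁱ/dν. With x the action values at ω computed from Uⁱ, the chain rule gives

hⁱ⁺¹(ω) = v(νx) + β Σ_a π_a(νx) Σ_z f(z | a, ω)hⁱ(z).  (6)

Suppose 0 ≤ hⁱ ≤ G, as is true for i = 0. By Lemma 2(ii), hⁱ⁺¹ ≥ v − βmG ≥ 0. By Lemma 2(i) and eq(5), hⁱ⁺¹ ≤ v* + β(1+m*)G ≤ G. So every Uⁱ is nondecreasing in ν, and by Lemma 3 so is the solution. Lemma 1 covers ν = 0 and ν = ∞.

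Now let β > β⁻ₙ. Build a chain of states 1, 2, …, with state 0 terminal. In state i, one action leads to state i−1 and n−1 actions terminate. Choose rewards so that at ν = 1 the action values are (0, −t, …, −t). As in eq(6), the derivatives of the state values at ν = 1 satisfy

h_i = v* + β(1+m*)h_(i−1),  h_0 = 0.

The increment h_i − h_(i−1) is an affine function of h_(i−1). It is positive at 0 and, by eq(5), at G. Hence h_i > G for some i.

Add an initial state in which n−1 actions terminate and one leads to that state i. Choose rewards so that its action values at ν = 1 are (0, …, 0, −s). The derivative of its value is

v − βm·h_i = m(s + 2 − βh_i) < 0.  Q.E.D.

## 4. When Anything Goes.

Suppose the initial state has a single action, which leads by lottery to acyclic problems with value curves g_i or to the terminal state. The resulting curve is

constant + β Σ_i λ_i g_i, where λ_i ≥ 0 and Σ_i λ_i ≤ 1.  (7)

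Within each class of problems considered below, these curves form a convex set 𝒦. By the Hahn–Banach and Riesz theorems, a continuous g on a compact interval is a uniform limit of members of 𝒦 provided that

sup_(k∈𝒦) ∫k dμ ≥ ∫g dμ for every finite signed measure μ.  (8)

### 4.1. A Fixed Discount Factor and Bounded Menus.

**Theorem 2.** The following are equivalent.

(i) β > β⁺ₙ.

(ii) There are η, δ > 0 such that every continuous g on [1, 1+η] with ‖g‖ ≤ δ is a uniform limit of value curves of acyclic n-action problems with discount factor β.

In particular, when β > β⁺ₙ, any strict ranking of finitely many precisions in [1, 1+η] is the DM's ranking in some problem. Rescaling the rewards moves this interval to any positive level of precision.

PROOF: If β ≤ β⁺ₙ, the curves are equicontinuous by Lemma 3, so (ii) fails. Let β > β⁺ₙ. We use a pair of problems as a differential amplifier, which turns a faint difference between two curves into one of fixed size.

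*Step 1: the amplifier.* Given two problems with curves X and Y, form two new problems with curves

X′ = B_ν(t + βX, βY, …, βY),  Y′ = B_ν(t + βY, βX, …, βX).

Each new menu has n actions. Write ℓ = ℓ_(n−1), d = X − Y and Q = (X+Y)/2. Then d′ = φ_ν(d) and Q′ = βQ + ξ_ν(d), where

φ_ν(d) ≡ βd − [ℓ(ν(t+βd)) − ℓ(ν(t−βd))]/ν,

ξ_ν(d) ≡ t − [ℓ(ν(t+βd)) + ℓ(ν(t−βd))]/(2ν).

The function φ_ν is odd and ξ_ν is even. With q = (n−1)/(n−1+eʸ), we have

ℓ′(y) = q − yq(1−q),  ℓ″(y) = q(1−q)[y(1−2q) − 2].

Thus on y ≥ 0 we have ℓ′ < 1, with ℓ″ < 0 for y < t and ℓ″ > 0 for y > t. Also ℓ′(t) = −m*, and ℓ′ < 0 for y ≥ t.

It follows that for ν ≥ 1 the function φ_ν is increasing on [0, t/β]. It maps this interval into itself, since φ_ν(t/β) < t. Moreover, φ_1 is strictly concave there, and

φ_1′(0) = β(1 + 2m*) = βt/2 > 1.

So φ_1 has a unique positive fixed point d* in the interval.

The ratio φ_ν(d)/d extends continuously to d = 0, jointly in (ν, d). Hence for ν near 1 we have φ_ν′(0) > 1, and all positive fixed points of φ_ν in the interval are near d*.

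Iterate the construction, starting from 0 < |d| ≤ t/β. The differences converge monotonically to a nonzero fixed point d_∞ with the sign of the initial d, and Q converges to ξ_ν(d_∞)/(1−β). Put c = ξ_1(d*)/(1−β). We can therefore fix η > 0 so that, for ν ∈ J ≡ [1, 1+η], the limit X_∞ of the first curve satisfies

|X_∞(ν) − c − (d*/2)·sign d(ν)| ≤ d*/4 whenever 0 < |d(ν)| ≤ t/β.  (9)

If |d| ≤ t/β throughout J, the iterates are uniformly bounded on J. Furthermore, X_∞ then has a bound that does not depend on the initial pair.

*Step 2: the initial pair.* A one-shot choice between y and −y has the curve y·tanh(νy). These curves span a dense subspace of C(J). Indeed, expand in powers of y. Every odd Taylor coefficient of tanh is nonzero, so a measure that annihilates these curves annihilates all odd powers of ν. The odd polynomials are dense in C(J), because J ⊂ (0, ∞).

Let ζ be in the span. Put its terms with positive coefficients into one lottery, and the rest into another. By eq(7), we obtain X − Y = εζ for every small ε > 0.

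*Step 3: separation.* Fix μ, and let σ = ±1 be its density with respect to |μ|. Choose ζ close to σ in L¹(|μ|), so that the set where sign ζ ≠ σ has arbitrarily small |μ|-measure. Start the amplifier from εζ, with ‖εζ‖ ≤ t/β. For every iterate X, the function β(X − c) belongs to 𝒦. By eq(9) and bounded convergence,

sup_(k∈𝒦) ∫k dμ ≥ (βd*/4)·|μ|(J).

So eq(8) holds whenever ‖g‖ ≤ δ ≡ βd*/4. Q.E.D.

### 4.2. The Complete Range of Value Curves.

We now drop the limits on amplitude and on the range of precisions. We treat two classes of acyclic problems together.

- Class (a): β is fixed, and menus may have any finite size.
- Class (b): menus have at most two actions, and β = 1. We take R as given, so backward induction still applies. Discounting is restored at the end.

Say that a step function x on [0, ∞] is *realized off* a set F if the class contains problems, indexed by large real M, with the following property. Their curves g_M are such that g_M/M is uniformly bounded and converges to x(ν) at every ν ∉ F.

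Constants are realized. So are positive multiples of realized functions, by rescaling M, and sums, by eq(7). For θ > 0, define

H_θ(x, y)(ν) ≡ y(ν) if ν[y(ν) − x(ν)] > θ, and x(ν) otherwise.

At ν = ∞ this is read as max{x, y}.

**Lemma 4.** In either class, if x and y are realized off F, then H_θ(x, y) is realized off F ∪ {ν < ∞ : ν[y(ν) − x(ν)] = θ}.

PROOF: We hide one route to y among N = ⌈e^(Mθ)⌉ routes to x. Use problems realizing x/β and y/β. Write their discounted values as Mx_M and My_M, and put z_0 = M(y_M − x_M). In both constructions below the new value lies between Mx_M and My_M, and at ν = ∞ it is their maximum. So let ν < ∞, and put a = y(ν) − x(ν).

In class (a), offer N actions leading to the first problem and one leading to the second. The value exceeds Mx_M by

z_0/(1 + N·exp(−νz_0)).

Divided by M, this tends to a if νa > θ and to 0 if νa < θ.

In class (b), use a chain of N states, like the "combination lock" examples of reinforcement learning. At each state the DM either exits to the first problem or goes on. Going on N times leads to the second problem. Working backward, the excess over Mx_M satisfies

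z_(i+1) = z_i/(1 + exp(−νz_i)).

If z_0 ≤ 0, then |z_N| ≤ 2^(−N)|z_0|.

If z_0 > 0 and νa < θ, then z_(i+1) ≤ z_i[1 − exp(−νz_0)/2]. Since N·exp(−νz_0) → ∞, we get z_N/z_0 → 0.

If νa > θ, choose a′ < a with νa′ > θ. As long as z_i ≥ Ma′, we have z_(i+1) ≥ z_i[1 − exp(−νMa′)]. Since [1 − exp(−νMa′)]^N → 1, induction shows that for large M this condition holds throughout the chain. Hence z_N/z_0 → 1. Q.E.D.

**Theorem 3.** Every uniform limit on [0, ∞] of value curves is a continuous function g satisfying

g(0) ≤ g(ν) ≤ g(∞) for all ν.  (10)

Conversely, let g be continuous on [0, ∞] and satisfy eq(10), and let ε > 0.

(a) For every β ∈ (0, 1), there is an acyclic problem whose curve is within ε of g, and in which the DM faces at most three choices along any path.

(b) For every β sufficiently close to 1, there is an acyclic 2-action problem whose curve is within ε of g.

PROOF: Necessity follows from Lemma 1. For the converse, first consider a set

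E = (a_1, b_1) ∪ … ∪ (a_(j−1), b_(j−1)) ∪ (a_j, ∞], with 0 < a_1 < b_1 < … < a_j < ∞.

We realize its indicator, off the finite endpoints of these intervals, in three stages.

First, H_b(0, 1) is the indicator of ν > b. Taking positive combinations and adding a constant, we realize the increasing step function y that equals −1/a_i between b_(i−1) and b_i. Here b_0 = 0 and b_j = ∞.

Second, z ≡ H_1(y, 0) equals 0 on E. Elsewhere it equals y, which is at most −1/a_j.

Third, let c = 1/(2a_j) and θ = ca_1/2. Then H_θ(−c, z) equals 0 on E and −c elsewhere. Adding c and rescaling gives the indicator of E. In class (a), each stage adds one choice along a path, so we may confine 𝒦 to problems with at most three.

Now normalize g(0) = 0, and put Γ = g(∞). We may assume Γ > 0, since constants are value curves. By uniform approximation, we may also assume that g is piecewise linear with finitely many pieces, equals 0 near 0, and equals Γ near ∞.

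Fix μ. For all but countably many τ ∈ (0, Γ), the set E_τ = {g > τ} has the form above, and |μ| gives no mass to its finite endpoints. Enter the M-th problem for E_τ with probability Γ/(βM), and terminate otherwise. Bounded convergence gives

sup_(k∈𝒦) ∫k dμ ≥ Γ·μ(E_τ).

Averaging over τ ∈ (0, Γ) gives eq(8). This proves (a), and it proves (b) for β = 1.

Finally, the Lipschitz constant of B_ν is bounded uniformly in ν ∈ [0, ∞]. So, holding R fixed, the curve of an acyclic problem is continuous in β, uniformly in ν. This proves (b). Q.E.D.

The same freedom appears in observable behavior.

**Corollary.** Let P(ν), for 0 ≤ ν ≤ ν̄ < ∞, be a continuous path of strictly positive probability vectors on j actions, with P(0) uniform. For every β ∈ (0, 1), P is a uniform limit of the initial choice probabilities of acyclic problems with discount factor β.

PROOF: The function ln[P_a(ν)/P_1(ν)] vanishes at ν = 0. It is therefore uniformly close to νk_a(ν) for some continuous k_a. Put

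g_a = k_a − k_a(0) + Σ_b |k_b − k_b(0)|.

This function is nonnegative and vanishes at 0, so it extends to [0, ∞] in accordance with eq(10). Let action a pay k_a(0) and lead to a problem whose curve is close to g_a/β. Up to a small error and a term common to all actions, the action values are the k_a. Q.E.D.

## 5. How Much More Precision Is Enough?

For fixed n and β, a large enough rise in precision should be safe. Call k *safe* if U′ ≥ U in every n-action problem, whenever U is a solution at some ν > 0 and U′ is a solution at some ν′ ≥ kν. Let κₙ(β) be the infimum of the safe k ≥ 1. Theorem 1 shows that κₙ(β) = 1 for β ≤ β⁻ₙ. Define

λₙ ≡ (n−1)·W(1/[e(n−1)]).

**Lemma 5.** Fix λ > λₙ. If C is sufficiently large and k ≥ λe^C/C, then B_k(x + z) ≥ B_1(x) for all x and z with at most n entries such that 0 ≤ z_a ≤ C.

PROOF: Since B_k is nondecreasing in k, take k = λe^C/C. Add a constant to x so that B_k(x + z) = 0. Let ψ(y) = ye^(−y) and σ_a = −k(x_a + z_a). Then Σ_a ψ(σ_a) = 0, and we must show that Σ_a ψ(σ_a/k + z_a) ≥ 0.

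Because ψ is single-peaked, each term is smallest at z_a = 0 or at z_a = C. This gives

kψ(σ_a/k + z_a) ≥ χ(σ_a), where χ(σ) ≡ min{σ, λ}·e^(−σ/k).

For k ≥ 2 we have χ(σ) ≥ ψ(σ) outside the bounded closed set

I = {σ ≥ λ : σe^(−σ/2) ≥ λ}.

Suppose that Σ_a χ(σ_a) < 0 along a sequence with k → ∞. Then some σ_a lies in I. The negative σ_a are bounded, because ψ ≤ 1/e and Σ_a ψ(σ_a) = 0. Pass to a subsequence on which each σ_a converges or tends to +∞.

Terms that tend to +∞ have χ ≥ 0 and ψ → 0, so we may drop them. The remaining limits, again written σ_a, include a positive one and satisfy

Σ_a ψ(σ_a) = 0,  Σ_a min{σ_a, λ} ≤ 0.  (11)

Let Φ(y) = (n−1)W(y/(n−1)). This function is increasing and concave with Φ(0) = 0, so it is subadditive. Also Φ(y) ≤ y and Φ(1/e) = λₙ. At most n−1 of the σ_a are negative, and for these |σ_a| = W(|ψ(σ_a)|). By Jensen's inequality and the first part of eq(11),

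Σ_(σ_a<0) |σ_a| ≤ Φ(Σ_(σ_a>0) ψ(σ_a)) ≤ Σ_(σ_a>0) min{ψ(σ_a), λₙ} < Σ_(σ_a>0) min{σ_a, λ}.

This contradicts the second part of eq(11). Q.E.D.

**Theorem 4.** Fix n, and let C = βwₙ/(1−β). As β → 1,

κₙ(β) = (1 + o(1))·λₙe^C/C.

PROOF: By rescaling rewards, take the lower precision to be 1. Put k = λe^C/C.

Let λ > λₙ. Let U and U′ be solutions at precisions 1 and ν′ ≥ k, and suppose that Δ ≡ max(U − U′) is positive. By Lemma 1, β(U′ − U) ≤ C and βΔ ≤ C/k.

Consider a state where Δ is attained, and let x be its action values under U. Its action values under U′ are x_a + z_a − βΔ, where 0 ≤ z_a ≤ C′ ≡ C + C/k. Since C/k → 0, Lemma 5 applies for β near 1, with C′ in place of C and any constant between λₙ and λ. It gives U′ ≥ U − βΔ at that state. So Δ ≤ βΔ, a contradiction. Hence k is safe.

Now let λ < λₙ, and put c = 1/(n−1) and τ = 1 + W(c/e). We use a version of the example in the introduction. In the routine, one action pays 0, the other n−1 pay −(1+wₙ), and all return to the routine. In the initial state, n−1 actions terminate with reward 0, and one pays −τ/k and enters the routine.

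The solution is unique, and V* = 0. At precision 1 the initial loss is

ℓ_c(τ/k + C) = (1 + o(1))·cCe^(−C).

At precision k it is

ℓ_c(τ + βℓ_(n−1)(k(1+wₙ))/(1−β))/k = (1 + o(1))·W(c/e)/k.

The second loss divided by the first tends to λₙ/λ > 1. So for β near 1, k is not safe. Q.E.D.

For n = 2 and β = 0.99 we have C ≈ 27.568. In the last construction with k = 9×10⁹, the loss is about 2.94×10⁻¹¹ at precision 1 and about 3.09×10⁻¹¹ at precision k. Hence κ₂(0.99) ≥ 9×10⁹. A reversal across so wide a range must be small, by Lemma 1. Theorem 3 shows that reversals can be of any size when menus or patience are unrestricted.

## 6. Implications.

Stahl's equivalence result concerns behavior at one precision. An experimenter might hope to recover empirical content by varying the stakes, which is equivalent to varying ν. Theorem 1 says when this gives a prediction that holds in every problem: if β ≤ β⁻ₙ, the expected reward per unit of stake cannot fall as the stakes rise. The Corollary shows that, when the continuation problems are unobserved and unrestricted, the response of the initial choice to the stakes can be almost anything. A fully specified problem does, of course, still yield predictions.

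These results are in the spirit of the theorems of Sonnenschein (1972), Mantel (1974) and Debreu (1974) on excess demand. Haile, Hortaçsu and Kosenok (2008) obtain arbitrary behavior in quantal response equilibrium by varying the distribution of errors. Here the errors remain logistic, there is only one player, and a single problem generates the whole curve. An acyclic solution is a one-person agent quantal response equilibrium in the sense of McKelvey and Palfrey (1998), so the results apply to that model as well.

The results also separate two models that agree in one-shot problems. In the dynamic logit model of Rust (1987), the shocks are tastes, and the decision rule maximizes expected discounted reward plus discounted entropy divided by ν. Comparing the optimality inequalities at two precisions shows that the expected reward is nondecreasing in ν (see Pitis, 2026, Proposition 4.3). A fall in performance at higher stakes contradicts that model at every β. It contradicts the n-action logistic model, across all problems, only when β ≤ β⁻ₙ. Such falls are usually attributed to pressure (Ariely et al., 2009). In a sequential task they can also arise from accurate beliefs about one's own errors.

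Finally, the shortfall V* − U_ν is a valid measure of loss, but above the first threshold it is not an index of imprecision. A DM who could raise her precision at no cost might prefer not to.

## 7. Conclusion.

In finite problems with at most n actions, greater precision is always weakly beneficial exactly when β ≤ β⁻ₙ. Its local effect is arbitrary exactly when β > β⁺ₙ, and with binary choices these two cases are exhaustive. With unrestricted rewards and either large menus or great patience, the model confines the value curve only to lie between random choice and exact optimization.

The constructions behind the last two statements use large problems, and we have not tried to optimize η and δ in Theorem 2. Which curves are attainable on all of [0, ∞], when n and β are both fixed, remains open.
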